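\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\SR}{\mathcal{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\dX}{d_{\mathcal{X}}}

\title{A Short Proof of a Sharp Robustness Bound\\ for Stable Matching in Polarized Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The robustness of a matching market measures how much multiplicative error its utilities can absorb before the outcome of deferred acceptance changes. Durvasula showed that a polarized market with $n\ge 3$ agents per side has robustness $O(n^2\log n)$, and gave further bounds in terms of the size and genus of a metric space that generates the utilities. These proofs rely on the embedding theorems of Bourgain and Sidiropoulos.

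We prove a stronger statement by summing the polarity inequality around one cyclic preference profile. If $n\ge 3$ and at least one side of the market is polarized, then the deterministic and the probabilistic robustness are both at most $\rho_n$, the root in $(1,2]$ of $\rho^{n-1}=\rho+2$. This implies the earlier bounds and uses no embeddings. For deterministic robustness, the value $\rho_n=1+(\ln 3)/n+O(n^{-2})$ is attained for every $n\ge 3$.
\end{abstract}

\section{Introduction}

In a two-sided market, such as the one that places residents at hospitals, a stable matching can be computed from the participants' rankings by the deferred acceptance algorithm of Gale and Shapley \cite{GS}. Obtaining those rankings is costly, and in the worst case the cost cannot be avoided. Ng and Hirschberg \cite{NH} showed that $\Omega(n^2)$ queries to the preference lists are needed when there are $n$ agents per side. Segal \cite{Segal} and Gonczarowski et al.\ \cite{GNOR} proved quadratic lower bounds for general communication protocols.

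Durvasula \cite{Dur} proposed a cardinal version of this question. Agents know their utilities up to a multiplicative error, which shrinks as they communicate. The \emph{robustness} $\xi$ is the threshold below which such errors never alter the male- and female-optimal stable matchings, and the \emph{probabilistic robustness} $\xi^P$ is its analogue for errors bounded in expectation. The main results of \cite{Dur} bound these quantities for \emph{polarized} markets, which include all markets whose utilities are negative distances in a metric space $\X$. Table~\ref{tab} lists these bounds and the tools behind them.

\begin{table}[h]
\centering\small
\begin{tabular}{|l||l|l|}
\hline
 & Bound & Main tools\\
\hline\hline
\cite[Thm.~5.1]{Dur} & $\xi\le 3$ if $\X$ lies in a Banach space & Condorcet cycle on three agents\\
\hline
\cite[Thm.~5.4]{Dur} & $\xi=O(\log|\X|)$, $\ \xi=O(n^2\log n)$ & Construction of $\X$, embedding \cite{Bou}\\
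\hline
\cite[Thm.~6.4]{Dur} & $\xi^P=O(\log g)$, $\ \xi=O(n^2\log g)$ & $K_{3,3}$ minor, planarization \cite{Sid}\\
\hline
Theorem~\ref{thm:main} & $\xi^P\le\xi\le\rho_n\le 2$ & One cyclic sum\\
\hline
\end{tabular}
\caption{Upper bounds for polarized markets with $n\ge 3$. Here $g$ is the genus of $\X$.}
\label{tab}
\end{table}

In this paper, we obtain all of these bounds from one elementary argument. Call the negative of a utility a \emph{cost}. If a market tolerates errors of a factor $C$, then costs must grow by a factor of at least $C$ at each step down a preference list. Under cyclic preferences, however, polarity says that the total cost of the last choices is at most that of the second choices plus twice that of the first choices. Comparing the two statements gives $C^{n-1}\le C+2$.

Two ingredients come from \cite{Dur}. The first is the observation that robustness forces gaps between costs, together with the two-woman construction that proves it. We reprove this in full. The second is the use of a Condorcet cycle. Our starting point is that the three-agent argument of \cite[Thm.~5.1]{Dur} needs only rescaling and the triangle inequality, so it already gives $\xi\le 3$ in any metric space. Summing over a cycle of length $n$ shortens that calculation, removes the need to construct a metric space, and yields the exact constant. Related notions appear in metric social choice. Polarity is the quadrilateral inequality of Goel, Krishnaswamy and Munagala \cite{GKM}, who also use cyclic profiles for lower bounds. A multiplicative gap between the first two choices is the decisiveness condition of Anshelevich and Postl \cite{AP}. Abbaszadeh et al.\ \cite{AALS} allow such gaps anywhere in a ranking, and use geometrically growing costs in their examples, as we do in Proposition~\ref{prop:sharp}.

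In Section~\ref{sec:prelim} we recall the model. In Section~\ref{sec:gap} we show that robustness forces gaps. In Section~\ref{sec:main} we prove the main theorem, deduce the earlier bounds, and show that the constant is optimal. Section~\ref{sec:end} contains comments and open problems.

\section{Preliminaries}\label{sec:prelim}

All definitions in this paper are those of \cite{Dur}.

\subsection{One-Sided Markets}

Let $\SR^n$ be the set of profiles of strict rankings of $n$ alternatives by $n$ agents. Both are indexed by $[n]$, and $xR_ax'$ means that $a$ ranks $x$ above $x'$ in the profile $R$. A \emph{utility profile} is a map $u:[n]\times[n]\to\mathbb{R}_{\le 0}$. If no agent is indifferent between two alternatives, then $u$ induces a profile $\SR(u)\in\SR^n$.

\begin{definition}[Market Profile]
An \emph{$n$-market profile} $U$ assigns to every $R\in\SR^n$ a utility profile $U[R]$ with $\SR(U[R])=R$.
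\end{definition}

\begin{definition}[Perturbations]
A \emph{$C$-perturbation} is an $n\times n$ array $\delta$ with entries in $[1,C]$. A \emph{probabilistic $C$-perturbation} is a random array whose entries are at least $1$ and have expectation at most $C$. In both cases, $\delta u$ denotes the entrywise product.
\end{definition}

\subsection{Two-Sided Markets}

An \emph{$n$-matching market} is a pair $(U_M,U_W)$ of $n$-market profiles, one for the men and one for the women. We write $[U]$ for any such market in which at least one of the two profiles is $U$.

For $R^M,R^W\in\SR^n$, let $\Phi(R^M,R^W)$ be the pair formed by the male-optimal and the female-optimal stable matching. The latter is the output of woman-proposing deferred acceptance \cite{GS}: each unmatched woman proposes to her favorite man who has not yet rejected her, each man keeps his best proposal and rejects the rest, and this repeats until everyone is matched. The former is obtained by exchanging the roles.

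\begin{definition}[Robustness]
The market $(U_M,U_W)$ is \emph{$C$-robust} if
\begin{equation}\label{eq:rob}
\Phi(R^M,R^W)=\Phi\bigl(\SR(\delta_MU_M[R^M]),\,\SR(\delta_WU_W[R^W])\bigr)
\end{equation}
for all $R^M,R^W\in\SR^n$ and all $C$-perturbations $\delta_M,\delta_W$. It is \emph{probabilistically $C$-robust} if \eqref{eq:rob} has positive probability under every joint distribution of $(R^M,R^W,\delta_M,\delta_W)$ in which $\delta_M,\delta_W$ are probabilistic $C$-perturbations. The \emph{robustness} $\xi$ and the \emph{probabilistic robustness} $\xi^P$ are the suprema of the $C\ge 1$ having these respective properties.
\end{definition}

No perturbation in our proofs creates a tie, so the treatment of ties in \eqref{eq:rob} does not matter.

\subsection{The Preference Learning Process}

At time $t$, the error factor in a market of size $n$ is $H(n)/D(t)$. The \emph{hardness} $H$ is positive and nondecreasing. The \emph{decay} $D$ is positive, continuous, increasing and unbounded. The \emph{communication requirement} $T$ is the infimum of the times $t>0$ at which the market is $H(n)/D(t)$-robust, a condition that is vacuous once this ratio is below $1$. Using probabilistic robustness instead defines $T^P$. For a sequence of markets, one of each size, $H$ is \emph{admissible} if $T$ has a finite limit as $n\to\infty$, and \emph{probabilistically admissible} if $T^P$ does.

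\section{Warming Up: Robustness Forces Gaps}\label{sec:gap}

In this section, we prove the one fact about stable matchings that we need. The argument follows \cite[Lem.~3.1 and Thm.~3.2]{Dur}.

\begin{lemma}\label{lem:gap}
Suppose that $[U]$ is $C$-robust, where $C\ge 1$. Let $R\in\SR^n$ and $d:=-U[R]$. If $xR_ax'$, then $d(a,x')\ge C\,d(a,x)$.
\end{lemma}

\begin{proof}
By symmetry, we may take $U$ to be the men's market profile. If the claim fails, then $d(a,x)<d(a,x')<C\,d(a,x)$. Raise the single cost $d(a,x)$ to a value strictly between $d(a,x')$ and $C\,d(a,x)$, avoiding the finitely many values that would create a tie. This is a $C$-perturbation, and it makes the man $a$ prefer $x'$ to $x$.

Pick a man $b\ne a$. Let the women $x$ and $x'$ both rank $a$ first and $b$ second, and let the other $n-2$ women have the other $n-2$ men as distinct first choices. Leave the women's utilities unperturbed. When the women propose, $a$ keeps whichever of $x,x'$ he prefers, the other is accepted by $b$, and the algorithm stops. So the perturbation changes the female-optimal partner of $a$ from $x$ to $x'$, contradicting \eqref{eq:rob}.
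\end{proof}

\section{Polarization and Upper Bounds on Robustness}\label{sec:main}

In this section, we combine Lemma~\ref{lem:gap} with polarity, which we state in terms of costs.

\begin{definition}[Polarity]
An $n$-market profile $U$ is \emph{polarized} if, for every $R\in\SR^n$, the costs $d:=-U[R]$ satisfy
\begin{equation}\label{eq:pol}
d(a,x)\le d(a,x')+d(a',x')+d(a',x)\qquad\text{for all }a,a',x,x'\in[n].
\end{equation}
\end{definition}

For $n\ge 3$, the function $C\mapsto C^{n-2}-1-2/C$ is strictly increasing on $[1,\infty)$, negative at $1$, and nonnegative at $2$. Let $\rho_n\in(1,2]$ be its zero, so that $\rho_n^{\,n-1}=\rho_n+2$.

\begin{theorem}\label{thm:main}
Let $n\ge 3$ and let $U$ be a polarized $n$-market profile. Then
\[
\xi^P_{[U]}\le\xi_{[U]}\le\rho_n\le 2.
\]
\end{theorem}

\begin{proof}
Taking the joint distribution to be a point mass shows that a probabilistically $C$-robust market is $C$-robust. This gives the first inequality.

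Now suppose that $[U]$ is $C$-robust, where $C\ge 1$. Read indices modulo $n$, and let $R$ be the profile in which agent $a$ has the ranking $a,a+1,\dots,a+n-1$, from best to worst. Put $d:=-U[R]$ and $S_k:=\sum_a d(a,a+k)$. By \eqref{eq:pol},
\[
d(a,a-1)\le d(a,a)+d(a-1,a)+d(a-1,a-1),
\]
and summing over $a$ gives $S_{n-1}\le S_1+2S_0$. By Lemma~\ref{lem:gap}, $S_{k+1}\ge CS_k$ for $0\le k\le n-2$. Hence
\[
C^{n-2}S_1\le S_{n-1}\le S_1+2S_0\le\Bigl(1+\frac2C\Bigr)S_1 .
\]
Preferences are strict, so $S_1>S_0\ge 0$. Dividing by $S_1$ yields $C\le\rho_n$.
\end{proof}

The proof of the main theorem is now complete, and we turn to its consequences. A metric space $(\X,\dX)$ \emph{generates} $U$ if for each $R$ there are maps $\alpha_R,\beta_R:[n]\to\X$ with $U[R](a,x)=-\dX(\alpha_R(a),\beta_R(x))$. A finite $\X$ is viewed as a weighted graph with its shortest-path metric, and $g(\X)$ is the genus of that graph.

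\begin{corollary}[{\cite[Thms.~5.4 and 6.4]{Dur}}]\label{cor:old}
Let $n\ge 3$ and let $U$ be an $n$-market profile. If $U$ is polarized, then $\xi_{[U]}=O(n^2\log n)$. If $U$ is generated by a finite metric space $\X$, then
\[
\xi_{[U]}=O(\log|\X|),\qquad \xi^P_{[U]}=O(\log g(\X)),\qquad \xi_{[U]}=O(n^2\log g(\X)).
\]
\end{corollary}

\begin{proof}
If any metric space generates $U$, then the triangle inequality gives \eqref{eq:pol}. So in every case $\xi^P_{[U]}\le\xi_{[U]}\le 2$.
\end{proof}

As usual, $O(\log g)$ is read as $O(1)$ when $g\le 1$. Nothing depends on this convention in large markets, since $g(\X)\ge 2$ whenever $n\ge 21$ (Appendix~\ref{app}).

The next corollary was obtained in \cite{Dur} for deterministic admissibility in Banach spaces. It says that in any polarized market, bounded communication time requires bounded hardness.

\begin{corollary}\label{cor:adm}
Let $\{[U_n]\}_{n\ge 3}$ be a sequence of markets in which each $U_n$ is a polarized $n$-market profile. If $H$ is admissible or probabilistically admissible, then $H(n)=O(1)$.
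\end{corollary}

\begin{proof}
Let $T_n$ be the relevant communication requirement of $[U_n]$. By Theorem~\ref{thm:main}, every $t$ in the set defining $T_n$ satisfies $H(n)\le 2D(t)$. By continuity, $H(n)\le 2D(T_n)$, and the right side has a finite limit.
\end{proof}

Finally, we show that the bound on $\xi$ cannot be improved.

\begin{proposition}\label{prop:sharp}
For every $n\ge 3$, there is a polarized $n$-market profile $U$ such that the market $(U,U)$ has robustness exactly $\rho_n$. Moreover, $\rho_n=1+(\ln 3)/n+O(n^{-2})$.
\end{proposition}

\begin{proof}
Write $\rho:=\rho_n$. For every $R$, give each agent the costs $1,\rho,\dots,\rho^{n-1}$ in order of preference. Inequality \eqref{eq:pol} is trivial if $x=x'$. If $x\ne x'$, its right side is at least $1+(1+\rho)=\rho^{n-1}$, which is the largest cost. So $U$ is polarized. For $1\le C<\rho$, a $C$-perturbation keeps the cost $\rho^k$ inside $[\rho^k,\rho^{k+1})$, and so changes no ranking. Thus $\xi\ge\rho$, and Theorem~\ref{thm:main} gives equality.

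Since $\rho^{n-2}=1+2/\rho<3$, we have $\rho=1+O(1/n)$. Therefore $(n-2)\ln\rho=\ln(1+2/\rho)=\ln 3+O(1/n)$, which gives the expansion.
\end{proof}

\section{Commentary and Open Problems}\label{sec:end}

We have shown that the robustness of a polarized market tends to $1$ as the market grows, whatever the size or genus of a generating space. Durvasula \cite[Sec.~7]{Dur} conjectured that markets generated by constant-degree expanders give optimal lower bounds on robustness. Theorem~\ref{thm:main} shows that no family of spaces can match the logarithmic upper bounds, and Proposition~\ref{prop:sharp} exhibits a polarized market of maximum robustness.

The hypothesis $n\ge 3$, which is implicit in \cite{Dur}, is necessary. For $n=2$, give every agent on both sides the costs $0$ and $1$ in order of preference. This market is polarized and is $C$-robust for all $C$.

We leave two questions open. First, we have determined the largest value of $\xi$, but not that of $\xi^P$. Second, the model asks for robustness at every preference profile, and our proof exploits this by choosing a cyclic one. What are the sharp bounds on restricted domains, such as single-peaked preferences?

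\appendix
\section{The Genus of a Generating Space}\label{app}

This appendix is not used in any proof above. It shows that $\log g(\X)$ in Corollary~\ref{cor:old} can be read literally for $n\ge 21$. The idea of forcing a minor through the agents' top choices is from \cite[Lem.~6.2]{Dur}, which gives $g(\X)\ge 1$ for $n\ge 9$. We combine it with the standard device of contracting Voronoi cells.

\begin{proposition}
If a finite metric space $\X$ generates an $n$-market profile with $n\ge 9$, then $g(\X)\ge(\lfloor n/3\rfloor-2)/4$. In particular, $g(\X)\ge 2$ for $n\ge 21$.
\end{proposition}

\begin{proof}
Let $m:=\lfloor n/3\rfloor$, and label the vertices of $K_{3,m}$ by distinct alternatives. For each of its $3m$ edges $xy$, reserve an agent who ranks $x$ first and $y$ second. Extend this to a profile $R$, and identify agents and alternatives with their images in $\X$. The alternatives are distinct points because preferences are strict.

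Assign each vertex of $\X$ to its nearest alternative, breaking ties by least index, and let $V_x$ be the set assigned to $x$. If $u$ lies on a shortest path from $v$ to an alternative $y$, the triangle inequality gives, for every alternative $z$,
\begin{equation}\label{eq:vor}
\dX(u,z)-\dX(u,y)\ge\dX(v,z)-\dX(v,y).
\end{equation}
So $v\in V_y$ implies $u\in V_y$, and each $V_y$ is connected. Next, take $v$ to be the agent reserved for $xy$. The right side of \eqref{eq:vor} is positive for $z\notin\{x,y\}$, so a shortest path from $v\in V_x$ to $y\in V_y$ stays in $V_x\cup V_y$. Hence some edge joins $V_x$ to $V_y$, and $\X$ has a $K_{3,m}$ minor.

Taking minors does not increase genus, and by Euler's formula a connected simple bipartite graph of genus $g$ on $N\ge 3$ vertices has at most $2N-4+4g$ edges \cite{MT}. Thus $3m\le 2(m+3)-4+4g(\X)$, as required.
\end{proof}

\end{document}
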